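# The Exact Support Identification Time of Inertial Proximal Splitting for the Gaussian Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal splitting methods for $\ell_1$-regularized least squares find the support and signs of the solution after finitely many iterations. They then converge linearly, at a rate set by the local curvature. We determine how long the first phase lasts when the design is Gaussian and the numbers of rows, columns and nonzero signal entries are proportional. Our analysis covers a general family of inertial proximal splitting algorithms (GIPSA), including forward-backward splitting, the proximal heavy ball method and FISTA.

With $n$ variables, the worst-case identification time over starting points within $O(\sqrt n)$ of the solution is $(1+o(1))\log n/\log(1/q_*)$, where $q_*=\max\{q_E,q_B^{2/3}\}$. Here $q_E$ is the local linear rate and $q_B$ is the rate on an explicit Marchenko–Pastur interval. In particular FISTA takes asymptotically twice as long as forward-backward splitting, while well-chosen constant inertia gives a square-root speedup. We also prove that the local rate, up to an arbitrarily small loss, holds from the first iteration with a dimension-free prefactor.

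## 1 Introduction

This paper studies the lasso,
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ F(x)=\tfrac12\|b-Ax\|^2+\rho\|x\|_1,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $\rho>0$. We apply to it the General Inertial Proximal Splitting Algorithm (GIPSA) analyzed by Johnstone and Moulin [15]. Starting from $x^0=x^1$, for $k\ge1$ it computes
$$\begin{aligned}y^{k+1}&=x^k+\beta_k(x^k-x^{k-1}),\\ z^{k+1}&=x^k+\alpha_k(x^k-x^{k-1}),\\ x^{k+1}&=S_{\lambda\rho}\big(y^{k+1}-\lambda A^\top(Az^{k+1}-b)\big),\end{aligned}\tag{2}$$
where $S_t$ is soft-thresholding at level $t$. Zero inertia gives forward-backward splitting (FBS), and $\alpha_k=0$ gives the proximal heavy ball method. The choice $\alpha_k=\beta_k$ gives inertial FBS (I-FBS), which includes FISTA [7] and its variant FISTA-CD [10].

### 1.1 Background

These methods have two phases. They first identify the support and signs of the solution $x^*$, and then follow a linear recursion [13, 14, 15, 17, 22]. The rate of the second phase is well understood. It is useful only if the first phase ends reasonably early.

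Known bounds on the first phase involve the smallest slack $\omega$ in the optimality conditions. Without strong convexity they are polynomial in $\|x^0-x^*\|/\omega$ [17, 21]. Johnstone and Moulin note that their argument also gives such a bound, and that it seems far too large in practice. On Gaussian problems $\omega$ is about $1/n$, and their argument gives about $n^3$ iterations. Nutini, Schmidt and Hare [19] prove a logarithmic bound for FBS in terms of the global condition number, which is infinite when $m<n$. Bareilles and Iutzeler [5] show by examples that acceleration can delay identification.

For random designs, linear convergence up to statistical precision is proved in [1, 20]. Dimension-free growth of $F$ around $x^*$ underlies [6, 9, 18]. Growth estimates lead to linear convergence, but not at the sharp rate. Mean-field descriptions of first-order methods [8] concern a fixed number of iterations, whereas identification takes a diverging number. We know of no earlier result that determines the identification time up to a factor $1+o(1)$.

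### 1.2 Contributions

#### 1.2.1 Global Analysis

Theorem 1 shows that on Gaussian problems the local rate governs the entire run, including the period in which the support is still changing. For inertial methods this does not follow from curvature bounds alone. On general strongly convex functions, the heavy ball method tuned for quadratics can even cycle [16].

#### 1.2.2 Identification Analysis

Theorem 2, our main result, gives matching upper and lower bounds for the identification time, including the leading constant. The constant involves both the local rate and the power $2/3$ of a second rate, which is computed from the size of the support.

The proofs treat thresholding errors as feedback into the local linear recursion. We show that a single thresholded coordinate cannot spoil the linear rate, however small its slack. We then show that different coordinates barely interact. The reduction to one coordinate is in the spirit of mean-field theory [8], and the loop is closed by a small-gain argument [24]. The probabilistic input comes from the Kac–Rice formula, which Asgari, Montanari and Saeed [2] used to study Hessians at minimizers of smooth empirical risks.

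Sec. 2 contains assumptions and preparatory results, and Sec. 3 states the theorems. The proofs occupy Sections 4 through 6.

## 2 Preliminaries

### 2.1 Notation

We put $\operatorname{sgn}(0)=0$ and $[t]_+=\max(t,0)$. These maps, absolute values, and addition of a scalar act entrywise on vectors. The $i$th coordinate vector is $\mathbf 1_i$. For an index set $T$, $A_T$ is a column submatrix and $Y_{TT}$ is a principal submatrix. We identify $\mathbb R^T$ with the vectors supported on $T$.

"With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$. Positive constants $c,C$ may change between lines, but do not depend on $n$, $k$ or the starting point. We write $s\lesssim t$ if $s\le t(\log n)^C$ for large $n$.

### 2.2 Assumptions and Optimality Conditions

**Assumption 1.** The numbers $\delta=m/n$, $\rho$ and $\sigma$ are fixed and positive, and $b=Ax^\natural+\sigma\xi$. Here $A$, $x^\natural$ and $\xi$ are independent, $A$ has i.i.d. $N(0,1/m)$ entries, and $\xi\sim N(0,\mathrm{Id})$. The entries of $x^\natural$ are i.i.d. copies of a fixed sub-Gaussian variable $X$ with $0<\mathbb P(X=0)<1$.

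Almost surely Prob. (1) has a unique solution $x^*$ [23]. Write
$$F^*=F(x^*),\qquad v^*=b-Ax^*,\qquad h^*=-A^\top v^*,\qquad E=\{i:|h_i^*|=\rho\}.$$
Optimality means that $|h^*_i|\le\rho$ for all $i$, and $h_i^*=-\rho\operatorname{sgn}(x_i^*)$ when $x_i^*\ne0$. The *margin* of coordinate $i$ is
$$\omega_i=|x_i^*|+\rho-|h_i^*|.$$
Let $H=A^\top A$, $L=\|H\|$ and $G=H_{EE}$, and let $P$ be the projector onto $\mathbb R^E$. The smallest and largest eigenvalues of $G$ are $l_E$ and $L_E$, with unit eigenvectors $\varphi_-$ and $\varphi_+$.

**Assumption 2.** One of the following holds.

1. $\alpha_k=\alpha$ and $\beta_k=\beta$ for all $k$, and $(\alpha,\beta,\lambda L)$ lies in a fixed compact subset of the region
$$0\le\alpha\le\beta<1,\qquad 0<\lambda L\,(1+2\alpha)<2(1+\beta).$$
These parameters may depend on $(A,b)$.
2. $\alpha_k=\beta_k$ is the FISTA sequence of [7], or $(k-1)/(k+a_0)$ with fixed $a_0>2$ as in [10], and $c\le\lambda L\le1$. In this case we put $\alpha=\beta=1$.

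### 2.3 Local Rates

Define
$$M_k(\mu)=1+\beta_k-(1+\alpha_k)\lambda\mu,\qquad N_k(\mu)=\beta_k-\alpha_k\lambda\mu,$$
and define $M,N$ likewise from $\alpha,\beta$. Let $q(\mu)$ be the largest modulus of a root of
$$w^2-M(\mu)w+N(\mu)=(w-1)(w-\beta)+\lambda\mu\big((1+\alpha)w-\alpha\big).\tag{3}$$
For real $\mu$, the Schur–Cohn test says that $q(\mu)<r$ if and only if $N/r^2<1$ and $1+N/r^2\pm M/r>0$. Hence $q<1$ on $(0,L]$, and the maximum of $q$ on an interval is attained at an endpoint. Put
$$\gamma_n=|E|/m,\qquad \mathcal I_n=\big[(1-\sqrt{\gamma_n})^2,(1+\sqrt{\gamma_n})^2\big],$$
$$q_E=\max_{[l_E,L_E]}q,\qquad q_B=\max_{\mathcal I_n}q,\qquad q_*=\max\{q_E,\;q_B^{2/3}\}.\tag{4}$$
Thus $q_E$ is the usual local linear rate.

### 2.4 Properties of the Solution of Prob. (1)

**Lemma 1** ([6, Thm. 1.5], [18, Eqs. (5)–(6) and Thms. 3.2, 3.3, F.1]). *Under Assumption 1 there are $\tau>0$ and $\gamma\in(0,1)$ such that, in probability, $|\operatorname{supp}(x^*)|/m\to\gamma$ and $\|v^*\|/\sqrt m\to\tau(1-\gamma)$. Moreover the empirical law of the pairs $\big(x_i^\natural,\ x_i^*-h_i^*/(1-\gamma)\big)$ converges in probability, in the Wasserstein-2 distance, to the law of $(X,X+\tau Z)$. Here $Z\sim N(0,1)$ is independent of $X$.*

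Note that $x_i^*$ is the soft-thresholding of $x_i^*-h_i^*/(1-\gamma)$ at level $\rho/(1-\gamma)$. Let $\pi$ be the Marchenko–Pastur law of ratio $\gamma$, whose support is $\mathcal I=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. A *word* is a fixed finite product of the matrices $H$ and $P$.

**Lemma 2.** *Under Assumption 1, $E=\operatorname{supp}(x^*)$ almost surely. In the following statements, limits hold in probability and the other assertions hold w.h.p.*

(i) *$L\to(1+\delta^{-1/2})^2$, $l_E\ge c$, and for all $x$,*
$$\|x-x^*\|\le C\big[(F(x)-F^*)^{1/2}+n^{-1/2}(F(x)-F^*)\big].$$

(ii) *$\#\{i:\omega_i\le t\}\le nt\log^2n$ for all $t>0$. Also, for each $\eta>0$ there is a fixed $t>0$ with $\#\{i:\omega_i\le t\}\le\eta n$.*

(iii) *The second smallest and second largest eigenvalues of $G$ converge to the endpoints of $\mathcal I$.*

(iv) *For each word $Y$ and $\epsilon>0$ there is a fixed $\eta>0$ such that $\|(Y-\operatorname{diag}Y)_{TT}\|\le\epsilon$ whenever $|T|\le\eta n$. If $G^{(i)}$ is the principal submatrix of $H$ on $E\cup\{i\}$, then for each $j$,*
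$$\max_i\Big|\big[(G^{(i)})^j\big]_{ii}-\int\mu^j\,d\pi\Big|\to0 .$$

(v) *There is $\iota\notin E$ with $\omega_\iota\le(\log n)/n$ for which the following holds. Put $a=PH\mathbf 1_\iota$ and $\mathcal K=\operatorname{span}\{\varphi_\pm,\ G^ja:0\le j\le\log^2n\}$. Then*
$$|v_i|+|(Hv)_i|\le n^{-1/2}\log^2n\,\|v\|\qquad(v\in\mathcal K,\ i\ne\iota),\tag{5}$$
$$1/\log n\le\sqrt n\,|\langle a,\varphi_\pm\rangle|\le\log n,\tag{6}$$
*and every complex polynomial $p$ of degree at most $\log^2n$ satisfies*
$$\max_{\mathcal I_n}|p|\le\log^4n\,\|p(G)a\|.\tag{7}$$

*Proof.* See Sec. 4.

## 3 Main Results

Fix $R>0$ and let $\mathcal B=\{x:\|x-x^*\|\le R\sqrt n\}$. For large enough $R$, this ball contains the origin w.h.p.

### 3.1 Global Convergence at the Local Rate

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\epsilon>0$ there is a constant $C$ such that, w.h.p.,*
$$\|x^k-x^*\|\le C\,(q_E+\epsilon)^k\,\|x^0-x^*\|\qquad\text{for all }k\ge0\text{ and all }x^0\in\mathcal B .$$
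*No such bound holds with a rate smaller than $q_E$.*

*Proof.* See Sec. 5.

The local results of [13, 15, 17, 22] apply after an instance-dependent number of iterations. Here $C$ is independent of the dimension, although the smallest margin tends to zero.

### 3.2 The Exact Identification Time

Define the *identification time*
$$K_n=\sup_{x^0\in\mathcal B}\ \min\{k:\operatorname{sgn}(x^j)=\operatorname{sgn}(x^*)\text{ for all }j\ge k\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Then*
$$K_n\,\frac{\log(1/q_*)}{\log n}\longrightarrow1\quad\text{in probability}.$$
*Moreover, for every $\epsilon>0$, w.h.p., for all $k$ and all $x^0\in\mathcal B$,*
$$\#\{i:\operatorname{sgn}(x_i^k)\ne\operatorname{sgn}(x^*_i)\}\le n^{1+\epsilon}(q_*+\epsilon)^k .$$

*Proof.* See Sec. 6.

The two terms in $q_*$ have a simple interpretation. The smallest margin is about $1/n$. An error along an extreme eigenvector is spread over all coordinates, so it must shrink by a factor $n$. An error built from the continuous part of the spectrum can be focused on the coordinate with the smallest margin. It must then shrink from $\sqrt n$ to $1/n$, a factor $n^{3/2}$.

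### 3.3 Specialized Results for FBS, FISTA and I-FBS

**Corollary 1.** *Suppose Assumption 1 holds and $\lambda=1/L$. Put $l_B=(1-\sqrt{\gamma_n})^2$. The following hold, with $o(1)$ terms tending to zero in probability.*

(i) *For FBS,*
$$K_n=(1+o(1))\max\Big\{\frac{1}{-\log(1-l_E/L)},\ \frac{3/2}{-\log(1-l_B/L)}\Big\}\log n .$$

(ii) *For FISTA and FISTA-CD, $K_n$ is $2+o(1)$ times its value for FBS.*

(iii) *For I-FBS with the inertia $\alpha=(1-\sqrt{l_E/L})/(1+\sqrt{l_E/L})$ recommended in [15],*
$$K_n\le(\tfrac32+o(1))\sqrt{L/l_E}\,\log n.$$

*Proof.* On $(0,L]$ we have $q(\mu)=1-\mu/L$ for FBS and $q(\mu)=\sqrt{1-\mu/L}$ for FISTA. In case (iii), $q(\mu)=\sqrt{\alpha(1-\mu/L)}$ on $[l_E,L]$, so $q_E=1-\sqrt{l_E/L}$. Lemma 2(iii) gives $q_B\le q_E+o(1)$. Now apply Theorem 2. ∎

FBS needs at least $(L/l_E-1-o(1))\log n$ iterations, so constant inertia accelerates identification as well as local convergence. That FISTA has a worse local rate than FBS is known [15, 17, 22]. Part (ii) shows that it pays the same factor before the local regime is reached.

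### 3.4 Discussion

The lower bound in Theorem 2 concerns the worst starting point in $\mathcal B$. For a prescribed start such as $x^0=0$ we prove only the upper bound. The constant in Theorem 1 is not explicit and may be large when $\rho$ is small. Noiseless data and adaptive restarts are not covered. The distribution of the data enters Sections 5 and 6 only through Lemmas 1 and 2.

## 4 Proof of Lemma 2

#### Proof of statement (i)

This is the type of argument used in [6, 9]. The limit of $L$ is classical [4]. Put $\zeta=(1-\gamma)/3$. If $|S|\le(1-\zeta)m$, the least singular value of $A_S$ is below $t$ with probability at most $(Ct)^{m-|S|+1}$ [11, Lemma 4.1]. A union bound over the at most $2^n$ such sets shows that w.h.p. all these singular values exceed some $c>0$.

By Lemma 1 there is $t>0$ such that $S=\{i:|h_i^*|>\rho-t\}$ has at most $(\gamma+\zeta)m$ elements w.h.p. In particular $l_E\ge c$. For $e=x-x^*$, optimality gives
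$$F(x)-F^*\ge\tfrac12\|Ae\|^2+t\|e_{S^c}\|_1 .$$
Let $S'$ consist of $S$ and the $\lfloor\zeta m\rfloor$ largest entries of $|e|$ outside $S$, or all of them if there are fewer. Then
$$\|e_{S'^c}\|\le\|e_{S^c}\|_1/\sqrt{\lfloor\zeta m\rfloor},\qquad c\|e_{S'}\|\le\|Ae\|+\|A\|\,\|e_{S'^c}\|.$$
This proves (i).

#### Proof of statement (ii)

The second assertion follows from Lemma 1, because $X+\tau Z$ has no atoms.

For the first, let $x^{(i)}$ minimize $F$ subject to $x_i=0$. Put $v^{(i)}=b-Ax^{(i)}$ and $g_i=\langle A_i,v^{(i)}\rangle$. If $x_i^*=0$ then $g_i=-h_i^*$. In general the lasso residual is the projection of the response onto a convex set determined by the design [23]. Applying this to the design without column $i$ gives $\|v^*-v^{(i)}\|\le\|A_i\||x_i^*|$. Hence
$$\big||g_i|-\rho\big|\le\max(1,L)\,\omega_i.\tag{8}$$

Condition on $x^\natural$, $b$ and the columns other than $A_i$. Then $v^{(i)}$ is fixed, and $g_i$ is Gaussian with mean and variance
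$$\frac{x_i^\natural\,\langle A_ix_i^\natural+\sigma\xi,\ v^{(i)}\rangle}{m\sigma^2+(x_i^\natural)^2}\qquad\text{and}\qquad\frac{\sigma^2\|v^{(i)}\|^2}{m\sigma^2+(x_i^\natural)^2}.$$
Thus $|g_i|\ne\rho$ almost surely, and (8) gives $E=\operatorname{supp}(x^*)$. Since $\|v^{(i)}\|\le\|b\|\le C\sqrt n$ and $\|x^\natural\|_\infty\le\log n$ w.h.p., we also get $\max_i|g_i|\le C\log n$ w.h.p.

Now $-g_i\mathbf 1_i\in\partial F(x^{(i)})$ and $F(x^{(i)})\le F(0)\le Cn$. So (i) gives $|x_i^*|^2\le C(F(x^{(i)})-F^*)\le C|g_i||x_i^*|$. Therefore, w.h.p.,
$$\|x^*\|_\infty\le C\log n\qquad\text{and}\qquad\min_i\|v^{(i)}\|\ge c\sqrt n.\tag{9}$$

The conditional density of $g_i$ is bounded when $\|v^{(i)}\|\ge c\sqrt n$ and $|x_i^\natural|\le\log n$. By (8), on one event of high probability, the number of margins below $t$ has expectation at most $Cnt$. Apply Markov's inequality to the $O(\log n)$ dyadic values of $t$ covering $[n^{-2},1]$. The resulting bound at $t=n^{-2}$ excludes smaller margins, and $t>1$ is trivial. This proves (ii).

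#### The law of $H$ given the solution

Put $u=x^*-x^\natural$, $\bar h=h^*/\|v^*\|$ and $\Sigma=\mathrm{Id}-uu^\top/(\|u\|^2+m\sigma^2)$.

**Lemma 3.** *Given $(x^\natural,x^*,h^*,v^*)$, the law of $H$ is that of*
$$\bar h\bar h^\top+\Sigma^{1/2}W^\top W\Sigma^{1/2}\tag{10}$$
*reweighted by $\det G/\mathbb E\det G$, where $W\in\mathbb R^{(m-1)\times n}$ has i.i.d. $N(0,1/m)$ entries. Given $(x^\natural,x^*,v^*)$, the entries $h_i^*$ with $x_i^*=x_i^\natural=0$ are independent $N(0,\|v^*\|^2/m)$ variables conditioned to lie in $(-\rho,\rho)$.*

*Proof.* Fix $x^\natural$, a set $E$ with $|E|\le m$, and signs $s$ on $E$. Let $t=(x_E,h_{E^c},v)$ range over the open set where $\operatorname{sgn}(x_E)=s$, $\|h_{E^c}\|_\infty<\rho$ and $v\neq0$. Put $x_{E^c}=0$ and $h_E=-\rho s$. The optimality conditions read
$$\Psi(t):=\big(A(x-x^\natural)-\sigma\xi+v,\ \ A^\top v+h\big)=0 .$$
Almost surely exactly one triple $(E,s,t)$ solves them.

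The field $\Psi$ is smooth, and $\Psi(t)$ is a nondegenerate Gaussian vector, with density $p_t$ say. The Jacobian determinant in $t$ has modulus $\det(A_E^\top A_E)$, which is almost surely positive. The weighted Kac–Rice formula [3, Thm. 6.4] gives, for bounded continuous $\phi\geq0$,
$$\mathbb E\sum_{t:\Psi(t)=0}\phi(A,t)=\int p_t(0)\,\mathbb E\big[\det(A_E^\top A_E)\,\phi(A,t)\,\big|\,\Psi(t)=0\big]\,dt .$$
Express $A$ in an orthonormal basis of $\mathbb R^m$ that begins with $-v/\|v\|$. Given $\Psi(t)=0$, the first row is $h^\top/\|v\|$. The other rows are independent $N(0,\Sigma/m)$ vectors, by Gaussian conditioning. This proves (10).

If $x_i=x_i^\natural=0$, then $\langle A_i,v\rangle$ is independent of $A_E$ and of the other components of $\Psi(t)$. So $h_i$ enters the density of the solution only through the factor $\exp(-mh_i^2/2\|v\|^2)$. ∎

By Lemma 1 there are w.h.p. at least $cn$ indices with $x_i^*=x_i^\natural=0$. Let $\iota$ be the one with the smallest margin. Lemma 3 gives $\omega_\iota\le(\log n)/n$ w.h.p.

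We next remove the weight. Under (10), $G=\bar h_E\bar h_E^\top+\Sigma_{EE}^{1/2}W'^\top W'\Sigma_{EE}^{1/2}$, where $W'$ has $|E|$ columns and the same entry distribution as $W$. Rotate $\Sigma_{EE}^{-1/2}\bar h_E$ to the last axis and apply Gram–Schmidt to $W'$. Up to a constant, $\det G$ becomes a product of independent $\chi^2$ variables with $m-1,\dots,m-|E|$ degrees of freedom, the last shifted by a nonnegative number. Hence
$$\mathbb E(\det G)^2/(\mathbb E\det G)^2\le\exp\big(2|E|/(m-|E|)\big)\le C .$$
By Cauchy–Schwarz it suffices to prove (iii)–(v) for the unweighted model (10). We do so for conditioning data that obey Lemma 1 and (9). We may intersect with the event $l_E\ge c$, which we already know holds w.h.p.

#### Proof of statement (iii)

The matrix $W'\Sigma_{EE}W'^\top$ is a negative rank-one perturbation of $W'W'^\top$, and $\bar h_E\bar h_E^\top$ is a positive one. By interlacing, the $j$th eigenvalue of $G$ lies between the $(j-1)$th and $(j+1)$th eigenvalues of $W'^\top W'$. So (iii) follows from the limits of the extreme eigenvalues and the spectral law of a Wishart matrix [4].

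For later use, the Kolmogorov distance between that spectral law and the Marchenko–Pastur law $\pi_n$ of ratio $\gamma_n$ is $O(n^{-1/2})$ in probability [12]. By interlacing the same holds for $G$.

#### Proof of statement (iv)

Write $\Sigma^{1/2}=\mathrm{Id}-\bar u\bar u^\top$, where $|\bar u_i|\le|u_i|/(\sigma\sqrt m)$. By Lemma 1, $\bar h$ and $\bar u$ have bounded norm. Their restrictions to sets of size $\eta n$ are uniformly small when $\eta$ is small.

Clip the singular values of $W$ at a large constant. This leaves $W$ unchanged w.h.p., is 1-Lipschitz in the Frobenius norm, and commutes with signed column permutations. Let $Y_0$ be a product of the matrices $W^\top W$ and $P$. Sign symmetry makes $\mathbb EY_0$ diagonal. Gaussian concentration gives
$$\mathbb P\big(|\langle x,(Y_0-\mathbb EY_0)y\rangle|>\epsilon\big)\le2e^{-c\epsilon^2n}$$
for fixed vectors $x,y$ of bounded norm. Take a union bound over $1/4$-nets of the unit spheres of all $\mathbb R^T$ with $|T|=\lfloor\eta n\rfloor$. These have at most $(C/\eta)^{\eta n}$ points in total. For small $\eta$ we obtain, w.h.p. and for all $|T|\le\eta n$,
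$$\|(Y_0-\mathbb EY_0)_{TT}\|+\|(Y_0\bar h)_T\|+\|(Y_0\bar u)_T\|\le C\epsilon .$$

By (10), a word $Y$ equals the corresponding product $Y_0$ plus finitely many bounded multiples of matrices $(Y_0'y')(Y_0''y'')^\top$ with $y',y''\in\{\bar h,\bar u\}$. Hence $\|(Y-\mathbb EY_0)_{TT}\|\le C\epsilon$. Applying this also to singletons proves the first claim.

Repeat the argument with $E\cup\{i\}$ in place of $E$, and take a union bound over $i$. The columns of $W$ are exchangeable, so the expected diagonal entry equals an expected normalized trace. This converges to the moment of $\pi$, which proves the second claim.

#### Proof of statement (v)

Let $P'$ project onto the coordinates outside $E\cup\{\iota\}$, and let $\mathcal U=\operatorname{span}\{Ph^*,Pu,P'h^*,P'u\}$. By Lemma 1 and $\mathbb P(X\ne0)>0$, the Gram matrix of these four vectors, divided by $n$, has a nonsingular limit. So by (9), unit vectors in $\mathcal U$ have entries at most $Cn^{-1/2}\log n$.

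The law (10) is invariant under conjugation by orthogonal maps that commute with $P$ and fix $\mathcal U$ and $\mathbf 1_\iota$ pointwise. The subspaces $\mathcal K$, $PH\mathcal K$ and $P'H\mathcal K$ transform with these maps. Their projections onto $\mathcal U^\perp$ are therefore uniformly distributed subspaces, of dimension at most $\log^2n+3$, in spaces of dimension at least $cn$. W.h.p. every coordinate vector has projection at most $Cn^{-1/2}\log n$ onto them. This proves (5).

Write $G=B^\top B$, where $B$ has first row $\bar h_E^\top$ and remaining rows $(W\Sigma^{1/2})_E$. Since $u_\iota=0$, we have $a=B^\top(\bar h_\iota,W_\iota)$ with $W_\iota$ independent of $B$. Also $|\bar h_\iota|$ is of order $n^{-1/2}$. Given $B$, the variable $\langle a,\varphi_\pm\rangle$ is thus Gaussian, with second moment between $c\,l_E/n$ and $CL_E/n$. A Gaussian variable with second moment $s^2$ lies in $[-ts,ts]$ with probability at most $Ct$. This and Chebyshev's inequality prove (6).

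Finally let $(\mu_j,\varphi_j)$ be the eigenpairs of $G$, and consider the measure that puts mass $\langle a,\varphi_j\rangle^2$ at $\mu_j$. Replacing $\bar h_\iota$ by an independent $N(0,1/m)$ variable changes its distribution function by $O(n^{-1/2})$ in probability. The masses then become $\mu_jZ_j^2/m$, with $Z_j$ i.i.d. standard normal given $B$. By Kolmogorov's maximal inequality and the rate recorded above, the distribution function is w.h.p. uniformly within $n^{-1/4}$ of that of $\gamma_n\mu\,\pi_n(d\mu)$.

Let $\deg p\le\log^2n$ and $\max_{\mathcal I_n}|p|=1$. The total variation of $|p|^2$ on $\mathcal I_n$ is at most $2\log^2n$. By Markov's inequality for derivatives of polynomials, $|p|\ge1/2$ on a subinterval of length $c/\log^4n$. Such an interval has $\pi_n$-mass at least $c/\log^6n$. Integration by parts now gives
$$\|p(G)a\|^2\ge c/\log^6n-Cn^{-1/4}\log^2n,$$
which proves (7). ∎

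## 5 Proof of Theorem 1

The rest of the paper is deterministic. Lemmas 1 and 2 amount to countably many events of high probability. Let $\Omega_n$ be the intersection of a slowly growing number of them, so that $\mathbb P(\Omega_n)\to1$.

If either theorem failed, we could select instances from $\Omega_n$, with $n\to\infty$, for which it fails along every subsequence. So we fix a sequence of such instances and pass to a subsequence on which $\alpha,\beta,\lambda,l_E,L_E$ converge. From now on $M,N,q,q_E,q_B,q_*$ denote the limits, while $M_k,N_k$ use the actual parameters. We have $0<q_B\le q_E<1$. All statements are for large $n$, all starting points lie in $\mathcal B$, and all auxiliary rates are below $1$.

Put $e^k=x^k-x^*$, and let $D(e)=\sum_iD_i(e_i)$ with
$$D_i(t)=\lambda\big(\rho|x_i^*+t|-\rho|x_i^*|+h_i^*t\big)\ge0 .$$
Then $\lambda(F(x^*+e)-F^*)=\frac12\langle e,He\rangle+D(e)$, and (2) becomes
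$$d^k=M_k(H)e^k-N_k(H)e^{k-1},\qquad e^{k+1}=\operatorname{prox}_D(d^k)=Pd^k+\nu^k.\tag{11}$$
The *thresholding error* is $\nu_i^k=\nu_i(d_i^k)$, where $\nu_i(t)=\operatorname{prox}_{D_i}(t)-P_{ii}t$. The function $\nu_i$ is 1-Lipschitz. If $|d_i^k|<\min(1,\lambda)\,\omega_i$, then $x_i^{k+1}$ has the correct sign. If $x_i^{k+1}$ has the correct sign, then $\nu_i^k=0$. In particular
$$|\nu_i(t)|\le[\,|t|-c\,\omega_i]_+.\tag{12}$$

We need four lemmas. The first concerns the linear recursion. Define polynomials by $p_0=p_1=1$ and
$$p_{k+1}=M_kp_k-N_kp_{k-1},\qquad \Phi_k=(1+\alpha_k)p_k-\alpha_kp_{k-1}.$$

**Lemma 4.** (i) *If $q<r$ on a compact set of values of $\mu$, then on that set every product of $t$ consecutive matrices $\begin{pmatrix}M_k(\mu)&-N_k(\mu)\\1&0\end{pmatrix}$ has norm at most $Cr^t$.*

(ii) *Let $\mu_n\to\mu\neq0$ with $q(\mu)>0$. Under parameter choice 2, suppose also that $\mu$ is real and $\lambda\mu\in(0,1)$ in the limit. Then $(|\Phi_k(\mu_n)|+|\Phi_{k+1}(\mu_n)|)^{1/k}\to q(\mu)$ as $n,k\to\infty$.*

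*Proof.* For some $J$, the $J$th power of the limiting matrix has norm below $r^J$ throughout the compact set. The same holds for $J$ consecutive factors once $n$ and $k$ are large. This gives (i), and the upper bound in (ii).

Under choice 1, let $w_+$ and $w_-$ be the roots of (3) at $\mu_n$, with $|w_+|\ge|w_-|$. Then
$$\Phi_{k+1}-w_-\Phi_k=(1-w_-)\big((1+\alpha)w_+-\alpha\big)w_+^{k-1}.$$
In the limit $w_-\neq1$, because $\mu\ne0$. Also, every nonzero root $w$ of (3) satisfies
$$(1+\alpha)w\ne\alpha .\tag{13}$$
Otherwise $w\in\{1,\beta\}$ and $w=\alpha/(1+\alpha)<\alpha\le\beta$, which is impossible. The lower bound follows.

Under choice 2, $p_{k+1}=(1-\lambda\mu_n)\Phi_k$ and $p_2=1-\lambda\mu_n$. The matrices in (i) are invertible for $k\ge3$, and both eigenvalues of their limit have modulus $q(\mu)$. Apply the argument for (i) to their inverses. ∎

The second lemma uses the classical energy of the leapfrog scheme, with the nonsmooth term added.

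**Lemma 5.** *Let $\mathsf M,\mathsf N$ be self-adjoint operators of norm at most $C_0$ on a real Hilbert space, with $\mathsf N\preceq(1-c_0)\mathrm{Id}$ and $\mathrm{Id}+\mathsf N\pm\mathsf M\succeq0$. Let $D\ge D(0)=0$ be closed and convex, and let $e^{k+1}=\operatorname{prox}_D(\mathsf Me^k-\mathsf Ne^{k-1})$. Put*
$$Q_k=\tfrac12\langle e^k,(\mathrm{Id}+\mathsf N)e^k\rangle+\tfrac12\langle e^{k-1},(\mathrm{Id}+\mathsf N)e^{k-1}\rangle-\langle e^k,\mathsf Me^{k-1}\rangle$$
*and $V_k=Q_k+D(e^k)+D(e^{k-1})$. Then $V_k$ is nonincreasing. If $V_k\ge c_0(\|e^k\|^2+\|e^{k-1}\|^2)$ for all $k$, then $V_{k+2}\le\theta V_k$, where $\theta<1$ depends only on $c_0$ and $C_0$.*

*Proof.* Writing $\|x\|_Y^2=\langle x,Yx\rangle$, we have
$$4Q_k=\|e^k+e^{k-1}\|^2_{\mathrm{Id}+\mathsf N-\mathsf M}+\|e^k-e^{k-1}\|^2_{\mathrm{Id}+\mathsf N+\mathsf M}\ge0.\tag{14}$$
Put $s^k=e^{k+1}-e^{k-1}$ and $g^{k+1}=\mathsf Me^k-\mathsf Ne^{k-1}-e^{k+1}\in\partial D(e^{k+1})$. Then
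$$D(e^{k+1})-D(e^{k-1})\le\langle g^{k+1},s^k\rangle=Q_k-Q_{k+1}-\tfrac12\|s^k\|^2_{\mathrm{Id}-\mathsf N}.$$
So $V_{k+1}\le V_k-\frac{c_0}2\|s^k\|^2$.

Next add the inequalities $D(e^j)\le\langle g^j,e^j\rangle$ for $j=k+1$ and $j=k+2$. Substituting $e^{k-1}=e^{k+1}-s^k$ and $e^k=e^{k+2}-s^{k+1}$ gives
$$Q_{k+2}+V_{k+2}\le C(\|s^k\|+\|s^{k+1}\|)(\|e^{k+1}\|+\|e^{k+2}\|).$$
The right-hand side is at most $C\sqrt{(V_k-V_{k+2})V_{k+2}}$. Hence $V_{k+2}\le C^2(V_k-V_{k+2})$. ∎

**Lemma 6.** *For every $\eta>0$ there is $k_0$, independent of $n$ and $x^0$, such that $\bigcup_{k\ge k_0}\operatorname{supp}(\nu^k)$ has at most $\eta n$ elements.*

*Proof.* Under choice 1, apply Lemma 5 to (11). Here $\mathrm{Id}+\mathsf N-\mathsf M=\lambda H$ and $\mathrm{Id}+\mathsf N+\mathsf M\succeq c\,\mathrm{Id}$. So by (14),
$$c\big(F(x^k)+F(x^{k-1})-2F^*\big)\le V_k\le V_1\le Cn.$$
Lemma 2(i) then gives $V_k\ge c(\|e^k\|^2+\|e^{k-1}\|^2)$, so $V_k$ decays geometrically. Under choice 2 we have $F(x^k)-F^*\le Cn/k^2$ by [7, 10], and we use Lemma 2(i) directly.

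In both cases $\|d^k\|^2\le Cn/k^2$. By (12), the union has at most $\#\{i:\omega_i\le t\}+Cn/(k_0t^2)$ elements. Choose $t$ by Lemma 2(ii), and then choose $k_0$. ∎

The fourth lemma treats one thresholded coordinate coupled to a linear system with spectral law $\pi$. Regard $M$ and $N$ as multiplication operators on $L^2(\pi)$, and let $\mathbf 1$ be the constant function. For a coordinate $i$, let $\hat P$ be the identity if $i\in E$, and the projector onto $\mathbf 1^\perp$ otherwise. Given real inputs $g^k$, consider
$$\hat d^k=M\hat e^k-N\hat e^{k-1},\qquad t^k=\langle\hat d^k,\mathbf 1\rangle+g^k,\qquad\hat e^{k+1}=\hat P\hat d^k+\nu_i(t^k)\mathbf 1.\tag{15}$$
Started from the zero state at time $k_0$, its output is the unique solution of
$$t^k=g^k+\sum_{k_0\le j<k}\kappa^i_{k-j}\,\nu_i(t^j).\tag{16}$$
Here $\kappa^i$ is the impulse response of the linear part of (15).

**Lemma 7.** *For every $r>q_B$ there are $c,C$, independent of $i$ and its margin, such that $|\kappa^i_t|\le Cr^t$ and every solution of (16) satisfies*
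$$|\nu_i(t^k)|\le C\sum_{k_0\le j\le k}r^{k-j}\,[\,|g^j|-c\,\omega_i]_+ .$$

*Proof.* Let $s_k=(\|\hat e^k\|^2+\|\hat e^{k-1}\|^2)^{1/2}$, and fix $q_B<r'<r''<r$.

First let $g=0$. Then (15) is the recursion of Lemma 5 for the function $D_i(\langle\cdot,\mathbf 1\rangle)$. The hypotheses of that lemma follow from (14) and the strict Schur–Cohn inequalities on $\mathcal I$. The subgradient inequality gives $V_{k+2}\le Cs_k^2$. Hence for some $\theta<1$,
$$s_{k+t}\le C\theta^ts_k.\tag{17}$$

Suppose $\operatorname{prox}_{D_i}$ is replaced by the projection onto a closed convex cone of $\mathbb R$. The recursion is then positively homogeneous. So $\hat e^k/r'^k$ solves it with coefficients $M/r'$ and $N/r'^2$, which still satisfy the strict Schur–Cohn inequalities. The same argument gives
$$s_{k+t}\le Cr'^ts_k\tag{18}$$
for these conic systems. The cones $\mathbb R$ and $\{0\}$ give the bound on $\kappa^i$. Choose $J$ so that $Cr'^J\le r''^J/2$ in (18).

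The function $\operatorname{prox}_{D_i}$ vanishes at $0$, has slopes $0$ and $1$, and has two kinks $t_\pm$. Call $k$ *exceptional* if $s_k>0$ and one of $|t_\pm|$ lies in $[\epsilon s_k,s_k/\epsilon]$. If $k$ is not exceptional, then on $[-s_k/\epsilon,s_k/\epsilon]$ this function is within $\epsilon s_k$ of the projection onto a cone. For small fixed $\epsilon$, its next $J$ arguments lie in that interval. Comparison with the conic system then gives
$$s_{k+J}\le(r''^J/2+C_J\epsilon)s_k\le r''^Js_k .$$
By (17), the number of exceptional times is bounded independently of $t_\pm$. Each block that starts at an exceptional time costs only a constant factor. Thus $s_{k+t}\le Cr''^ts_k$ for every state of the unforced system.

Now allow inputs, and choose $J'$ with $Cr''^{J'}\le r^{J'}$. Since (15) is Lipschitz in the state and the input,
$$s_{k+J'}\le r^{J'}s_k+C\sum_{k\le j<k+J'}|g^j| .$$
Iterating gives $|t^k|\le C\sum_{j\le k}r^{k-j}|g^j|$. Write $|g^j|\le[|g^j|-c\omega_i]_++c\omega_i$ with $c$ sufficiently small, and apply (12). ∎

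We return to (11). By linearity,
$$d^k=f^k+\sum_{1\le j<k}\Gamma_{k,j}\nu^j .\tag{19}$$
Here $f^k$ is the value of $d^k$ in the linear recursion $e^{k+1}=Pd^k$ with the same starting point. Likewise $\Gamma_{k,j}y$ is its value when that recursion starts from $(e^{j+1},e^j)=(y,0)$.

After two steps the state of the linear recursion lies in $\mathbb R^E$, where it decouples along the eigenvectors of $G$. Fix $r_0>q_B$ and $r_1>q_E$. Lemma 4(i) gives
$$\|\Gamma_{k,j}\|\le Cr_1^{k-j},\qquad\|f^k\|\le Cr_1^k\|e^0\|.\tag{20}$$
Write $\Gamma_{k,j}=\Gamma^{\rm o}_{k,j}+\Gamma^{\rm b}_{k,j}$. For $k-j\ge3$ the first term is the contribution of $\varphi_\pm$, and for $k-j<3$ it is zero. By Lemma 2(iii), (5) and (6),
$$\|\Gamma^{\rm o}_{k,j}y\|_\infty\le Cn^{-1/2}\log^2n\ r_1^{k-j}\|y\|,\qquad\|\Gamma^{\rm b}_{k,j}\|\le Cr_0^{k-j}.\tag{21}$$
The vector $f^k$ splits in the same way. Put
$$o_k=n^{-1/2}\log^3n\sum_{j<k}r_1^{k-j}\|\nu^j\|.\tag{22}$$
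Then
$$d^k-f^k=d'+d'',\qquad\|d'\|_\infty\le o_k,\qquad\|d''\|\le C\sum_{j<k}r_0^{k-j}\|\nu^j\|.\tag{23}$$

The following estimate drives both theorems.

**Proposition 1.** *Let $r>q_B$. There are $c,C$ such that for every $K$,*
$$\max_{k\le K}r^{-k}\|\nu^k\|\le C\max_{k\le K}r^{-k}\big\|[\,|f^k|+o_k-c\,\omega]_+\big\| .$$
*If $r>q_E$, the same holds with $o_k$ replaced by $0$.*

*Proof.* Call the two maxima $\mathcal N$ and $\Lambda$. Fix $r_0\in(q_B,r)$, and take $c$ from Lemma 7 at rate $r_0$. Let $\epsilon>0$, and let $\kappa_t$ be the diagonal matrix with entries $\kappa^i_t$.

For a cutoff $J$, put $\Gamma'_{k,j}=\Gamma_{k,j}$ if $k-j\le J$, and $\Gamma'_{k,j}=\Gamma^{\rm b}_{k,j}$ otherwise. Then
$$d^k=\tilde f^k+\sum_{j<k}\Gamma'_{k,j}\nu^j,\qquad|\tilde f^k|\le|f^k|+o_k .$$
For the second assertion take instead $r_0\in(q_E,r)$, $\Gamma'=\Gamma$ and $\tilde f=f$.

We claim that $J$, $\eta$ and $k_0$ can be chosen so that
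$$\sum_{t\ge1}r^{-t}\sup_{j\ge k_0}\big\|(\Gamma'_{j+t,j}-\kappa_t)_{TT}\big\|\le\epsilon\qquad\text{whenever }|T|\le\eta n.\tag{24}$$
The terms with $t>J$ are at most $C(r_0/r)^t$, so their sum is small for large $J$. For $t\le J$, the matrix $\Gamma_{j+t,j}$ is a bounded combination of finitely many words. Its off-diagonal part is small on $T$ by Lemma 2(iv). Its $i$th diagonal entry is a polynomial in the parameters and the moments $[(G^{(i)})^l]_{ii}$, because a linear recursion started at $\mathbf 1_i$ stays in $\mathbb R^{E\cup\{i\}}$. The number $\kappa^i_t$ is the same polynomial, evaluated at the limiting parameters and the moments of $\pi$. So Lemma 2(iv) proves (24) for large $k_0$.

By Lemma 6 we may increase $k_0$ so that $T=\bigcup_{k\ge k_0}\operatorname{supp}(\nu^k)$ has at most $\eta n$ elements. Below, all times are at most $K$.

For $k<k_0$, (12) gives $\|\nu^k\|\le\Lambda+C\sum_{j<k}\|\nu^j\|$. Hence $r^{-k}\|\nu^k\|\le C_\epsilon\Lambda$ for these $k$.

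For $k\ge k_0$ and $i\in T$, the sequence $d_i^k$ solves (16) with input $\tilde f_i^k+\zeta_i^k$, where
$$\zeta^k=\sum_{j<k_0}\Gamma'_{k,j}\nu^j+\sum_{k_0\le j<k}(\Gamma'_{k,j}-\kappa_{k-j})\nu^j .$$
By (24), $\|\zeta^k_T\|\le r^k(C_\epsilon\Lambda+\epsilon\mathcal N)$. Apply Lemma 7 at rate $r_0$ to each $i\in T$, and use the triangle inequality in $\mathbb R^T$. This gives
$$\|\nu^k\|\le C\sum_{j\le k}r_0^{k-j}r^j\big((1+C_\epsilon)\Lambda+\epsilon\mathcal N\big).$$
Thus $\mathcal N\le C'_\epsilon\Lambda+C\epsilon\mathcal N$, where $C$ does not depend on $\epsilon$. Take $\epsilon=1/(2C)$. ∎

We can now prove Theorem 1. Let $q_E<r_1<r$. Proposition 1 and (20) give $\|\nu^k\|\le Cr^k\|e^0\|$. Then (19) and (20) give
$$\|e^{k+1}\|\le\|d^k\|\le Cr^k\|e^0\| .$$

For sharpness,ix the instance and take $e^0=t\varphi$, where $\varphi$ is the extreme eigenvector whose eigenvalue $\mu$ attains the local rate. For small $t>0$ no margin is ever reached, so $e^k=tp_k(\mu)\varphi$. The proof of Lemma 4(ii) shows that this sequence has exactly the local rate. ∎

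## 6 Proof of Theorem 2

Two estimates will be used repeatedly. First, by Lemma 2(ii), every scalar $y\ge0$ satisfies
$$\|[y-c\,\omega]_+\|\le y\,\big(\#\{i:\omega_i\le y/c\}\big)^{1/2}\lesssim\sqrt n\,y^{3/2}.\tag{25}$$
Second, apply the bound on $\|\nu^k\|$ just proved, at a rate between $q_E$ and $r_1$. Then (22) gives
$$o_k\lesssim n^{-1/2}r_1^k\|e^0\|.\tag{26}$$

#### Proof of the upper bound

Let $r_1>q_*$ and $r=r_1^{3/2}$. Then $r_1>q_E$ and $r>q_B$. Split $f^k$ as in (21), and use (26). We find that $|f^k|+o_k$ is at most a scalar $\lesssim r_1^k$ plus a vector of norm at most $C\sqrt n\,r^k$. Proposition 1 and (25) yield $\|\nu^k\|\lesssim\sqrt n\,r^k$.

By (23) with $r_0<r$, we can therefore write
$$d^k=d'+d'',\qquad\|d'\|_\infty\lesssim r_1^k,\qquad\|d''\|\lesssim\sqrt n\,r_1^{3k/2}.$$
If $x_i^{k+1}$ has the wrong sign, then $|d_i^k|\ge c\omega_i$. So either $\omega_i\lesssim r_1^k$ or $|d''_i|\ge r_1^k$. The number of coordinates of each kind is $\lesssim nr_1^k$, by Lemma 2(ii) and Chebyshev's inequality respectively.

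This proves the second assertion of the theorem. The count is below $1$ once $k\ge(1+o(1))\log n/\log(1/r_1)$. Letting $r_1\downarrow q_*$ proves the upper bound on $K_n$.

For the lower bound we use the coordinate $\iota$ of Lemma 2(v). If $e^0\in\mathbb R^E$, the linear recursion has iterates $p_k(G)e^0$. Therefore
$$f^k_\iota=-\lambda\langle a,\Phi_k(G)e^0\rangle.\tag{27}$$
By the definition of soft-thresholding,
$$-\operatorname{sgn}(h^*_\iota)\,d_\iota^K>\lambda\omega_\iota\quad\Longrightarrow\quad\nu^K\ne0.\tag{28}$$
Recall that $\nu^k\ne0$ implies $K_n>k$. Fix a small $\epsilon>0$.

#### Proof of the lower bound when $q_E^{3/2}\le q_B$

Here $q_*=q_B^{2/3}$. Put $K_1=\lfloor(\frac32-3\epsilon)\log n/\log(1/q_B)\rfloor$. We construct a start which, seen from coordinate $\iota$, imitates an eigenvalue just outside $\mathcal I$.

There are complex points $\mu_0$ arbitrarily close to $\mathcal I$ with $q(\mu_0)>q_B$. Under parameter choice 2, take $\mu_0$ real and slightly below $\mathcal I$. Under choice 1, take a root of (3) of modulus $q_B$ at a point of $\mathcal I$, and enlarge its modulus slightly. Then solve (3) for $\mu_0$, which is possible by (13).

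The Bernstein–Walsh inequality states that $|p(\mu_0)|\le e^{g\deg p}\max_{\mathcal I_n}|p|$. Here $g$ is the Green function of the interval at $\mu_0$, and it tends to $0$ as $\mu_0$ approaches the interval. By (7) we can therefore fix $\mu_0$ so that
$$|p(\mu_0)|\le n^{\epsilon/4}\|p(G)a\|\qquad\text{whenever }\deg p\le K_1 .$$
By the Riesz representation theorem, the complex span of $\{G^ja:j\le K_1\}$ contains a vector $v$ with
$$\|v\|\le n^{\epsilon/4},\qquad v^\top p(G)a=p(\mu_0)\quad\text{whenever }\deg p\le K_1 .$$

Choose $q_B<r_0<r<q(\mu_0)$, and $r_1>q_E$ with $r_1^{3/2}\le r$. Let $K$ maximize $r^{-k}|\Phi_k(\mu_0)|$ over $1\le k\le K_1$. Lemma 4 gives $K/K_1\to1$. Since $\Phi_1=1$, we also have $|\Phi_K(\mu_0)|\ge r^K$. Put
$$t=n^{1/2-5\epsilon/4},\qquad S=t|\Phi_K(\mu_0)|\ge tr^K\ge n^{-1+\epsilon}.$$

Take $e^0=t\operatorname{Re}(\zeta v)$ with $|\zeta|=1$. Then $\|e^0\|\le n^{1/2-\epsilon}$, so $x^0\in\mathcal B$. By (27) we may choose $\zeta$ so that
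$$f_\iota^K=-\lambda S\operatorname{sgn}(h_\iota^*),\qquad|f_\iota^k|\le\lambda Sr^{k-K}\quad(k\le K).$$

Put $y_k=n^{-\epsilon}r_1^k$. For $k\le K$ the vectors $p_k(G)e^0$ lie in $\mathcal K$, because $2K_1\le\log^2n$. So (5) and (26) give $o_k\lesssim y_k$ and $|f_i^k|\lesssim y_k$ for $i\ne\iota$. Moreover,
$$\sqrt n\,y_k^{3/2}\le n^{-\epsilon/4}tr^k\le n^{-\epsilon/4}Sr^{k-K}.\tag{29}$$
The factor $n^{-\epsilon/4}$ absorbs all logarithms. Proposition 1 and (25) therefore give
$$\|\nu^k\|\le CSr^{k-K}\qquad(k\le K).$$
From (29) we also get $y_K\le S\,(nS)^{-1/3}\le n^{-\epsilon/3}S$. Hence $o_K/S\to0$.

Suppose that $\nu^k=0$ for all $k\ge(1-\epsilon)K$. Then (23) gives
$$|d_\iota^K-f_\iota^K|/S\le o_K/S+C(r_0/r)^{\epsilon K}\to0 .$$
Since $\omega_\iota/S\to0$, (28) gives $\nu^K\ne0$, a contradiction. Hence $K_n\ge(1-\epsilon)K$. Letting $\epsilon\downarrow0$ proves the lower bound in this case.

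#### Proof of the lower bound when $q_E^{3/2}>q_B$

Here $q_*=q_E$, and $\chi=\log q_B/\log q_E>3/2$. Choose $\epsilon_1\in(0,\epsilon)$ with $\chi(\epsilon-\epsilon_1)>3\epsilon/2$. Let $\varphi$ be the extreme eigenvector whose eigenvalue $\mu_n$ attains $q_E$ in the limit, and take $e^0=\pm n^{1/2-\epsilon}\varphi$.

Choose integers $K_0<K$ such that, up to constant factors,
$$q_E^{K_0}=n^{-1+2\epsilon},\qquad q_E^K=n^{-1+\epsilon+\epsilon_1}.$$
Apply Lemma 4(ii), (6) and (27). After increasing $K$ by one if necessary and choosing the sign of $e^0$, we have
$$-\operatorname{sgn}(h_\iota^*)\,f_\iota^K\ge n^{-1+\epsilon_1-o(1)}.\tag{30}$$

Put $\epsilon_2=\epsilon_1/3$. Choose $r_1>q_E$ and $r_0\in(q_B,q_E^{3/2})$ so close to $q_E$ and $q_B$ that $(r_1/q_E)^K$ and $(r_0/q_B)^K$ are at most $n^{\epsilon_2}$. By (5), (6) and (26), we have $\|f^k\|_\infty+o_k\lesssim n^{-\epsilon}r_1^k$. Proposition 1 with $r=r_1^{3/2}$, together with (25), gives
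$$\|\nu^k\|\lesssim\sqrt n\,(n^{-\epsilon}r_1^k)^{3/2}.$$
Substituting this into (22) improves the bound on $o_K$ to
$$o_K\lesssim n^{-3\epsilon/2}r_1^K\lesssim n^{-1+\epsilon_1-\epsilon/2+\epsilon_2}.$$

Suppose that $\nu^k=0$ for all $k\ge K_0$. Then the other term in (23), at time $K$, satisfies
$$\sum_{j<K_0}r_0^{K-j}\|\nu^j\|\lesssim r_0^{K-K_0}\sqrt n\,(n^{-\epsilon}r_1^{K_0})^{3/2}\lesssim n^{-1+3\epsilon/2-\chi(\epsilon-\epsilon_1)+5\epsilon_2/2}\le n^{-1+5\epsilon_1/6}.$$
Both terms, and also $\omega_\iota$, are negligible compared with (30). So (28) gives $\nu^K\neq0$, a contradiction. Hence
$$K_n\ge K_0=(1-2\epsilon+o(1))\log n/\log(1/q_E).$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

## References

1. Agarwal, A., Negahban, S., Wainwright, M.J.: Fast global convergence of gradient methods for high-dimensional statistical recovery. Ann. Statist. 40 (2012)
2. Asgari, K., Montanari, A., Saeed, B.: Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953 (2025)
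3. Azaïs, J.M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley (2009)
4. Bai, Z., Silverstein, J.W.: Spectral Analysis of Large Dimensional Random Matrices, 2nd edn. Springer (2010)
5. Bareilles, G., Iutzeler, F.: On the interplay between acceleration and identification for the proximal gradient algorithm. Comput. Optim. Appl. 77 (2020)
6. Bayati, M., Montanari, A.: The LASSO risk for Gaussian matrices. IEEE Trans. Inform. Theory 58 (2012)
7. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009)
8. Celentano, M., Cheng, C., Montanari, A.: The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572 (2021)
9. Celentano, M., Montanari, A., Wei, Y.: The Lasso with general Gaussian designs with applications to hypothesis testing. Ann. Statist. 51 (2023)
10. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. 166 (2015)
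11. Chen, Z., Dongarra, J.J.: Condition numbers of Gaussian random matrices. SIAM J. Matrix Anal. Appl. 27 (2005)
12. Götze, F., Tikhomirov, A.: Rate of convergence in probability to the Marchenko–Pastur law. Bernoulli 10 (2004)
13. Hale, E.T., Yin, W., Zhang, Y.: Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. SIAM J. Optim. 19 (2008)
14. Hare, W., Lewis, A.S.: Identifying active constraints via partial smoothness and prox-regularity. J. Convex Anal. 11 (2004)
15. Johnstone, P.R., Moulin, P.: Local and global convergence of a general inertial proximal splitting scheme. arXiv:1602.02726 (2016)
16. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016)
17. Liang, J., Fadili, J., Peyré, G.: Activity identification and local linear convergence of forward–backward-type methods. SIAM J. Optim. 27 (2017)
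18. Miolane, L., Montanari, A.: The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. Ann. Statist. 49 (2021). Numbering as in arXiv:1811.01212
19. Nutini, J., Schmidt, M., Hare, W.: "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? Optim. Lett. 13 (2019)
20. Oymak, S., Recht, B., Soltanolkotabi, M.: Sharp time–data tradeoffs for linear inverse problems. IEEE Trans. Inform. Theory 64 (2018)
21. Sun, Y., Jeong, H., Nutini, J., Schmidt, M.: Are we there yet? Manifold identification of gradient-related proximal methods. In: AISTATS (2019)
22. Tao, S., Boley, D., Zhang, S.: Local linear convergence of ISTA and FISTA on the LASSO problem. SIAM J. Optim. 26 (2016)
23. Tibshirani, R.J.: The lasso problem and uniqueness. Electron. J. Stat. 7 (2013)
24. Zames, G.: On the input-output stability of time-varying nonlinear feedback systems, Part I. IEEE Trans. Automat. Control 11 (1966)
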